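# The Fat Shattering Functions of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to multiplicative constants, which finite valued functions of the scale $\varepsilon$ occur as the fat shattering dimension of the dual unit ball of an infinite dimensional Banach space, acting on the unit ball. Besides monotonicity and a lower bound of order $\varepsilon^{-2}$ there is exactly one restriction. It is a new inequality between three scales, strictly stronger than submultiplicativity. Any two functions which obey these restrictions are, up to constants, the dimension and the co-dimension of a single reflexive space. As an application, we show that the Hilbertian bound $O(\varepsilon^{-2})$ holds at all scales once it holds along $\varepsilon=2^{-2^j}$, and that this is false for every bound $O(\varepsilon^{-q})$ with $q>2$.

---

Let $X$ be a real Banach space, and let $V_X(\varepsilon)$ be the fat shattering dimension at scale $\varepsilon$ of the functionals of norm at most one, viewed as functions on the unit ball of $X$. Our question is which functions of $\varepsilon$ arise in this way. The function $V_X$ governs the sample complexity of linear classification with a margin in $X$ (see [1]). It is also the quantity through which Mendelson [7] bounds the size of classes in function spaces with uniformly bounded evaluation functionals.

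Sharpening an estimate of Gurvits [3], it was shown in [7] that if $X$ is infinite dimensional and $p>1$ is the supremum of its types, then

$$\Big(\frac2\varepsilon\Big)^{q}-1\le V_X(\varepsilon)\le \varepsilon^{-q-o(1)},\qquad q=\frac p{p-1}\ge 2 .$$

If the supremum is attained then $V_X$ is of order $\varepsilon^{-q}$. The constant in the upper bound was improved by Mendelson and Schechtman [8]. More recently, Ashlagi, Livni, Moran and Waknine [1] used the polynomial growth of $V_X$ to exhibit a learnable class which embeds in no learnable Banach space. The other general restriction known to us comes from the classical blocking argument ([4], [2], [9]), which shows that $V_X$ is submultiplicative up to a constant.

We show that this list of restrictions is incomplete, and we complete it. There is an absolute constant $A_0$ such that for every Banach space $X\ne\{0\}$ and all $\varepsilon,\delta,\eta\in(0,1]$ with $\varepsilon\ge\delta\eta$,

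$$V_X(\varepsilon)\le A_0\max\Big\{V_X(\delta),\ V_X(\eta),\ \Big(\frac{\delta\eta}{\varepsilon}\Big)^2V_X(\delta)V_X(\eta)\Big\}. \tag{$*$}$$

The case $\varepsilon=\delta\eta$ is submultiplicativity, and the new feature is the factor $(\delta\eta/\varepsilon)^2$. For example, suppose that all we know about $X$ is that $V_X(\delta)\le K\delta^{-2}$ at one scale $\delta$, where $K\ge1$. In the range $\delta^2\le\varepsilon\le\delta$, submultiplicativity gives a bound of order $K^2\delta^{-4}$, while $(*)$ gives $A_0K^2\varepsilon^{-2}$.

Conversely, every finite nonincreasing function which is at least of order $\varepsilon^{-2}$, and satisfies $(*)$ with some constant, is within constant factors of some $V_X$. Thus, apart from constants, no further general estimate on $V_X$ is possible. The same is true of the relation between the dimension and the co-dimension. It was observed in [7] that their orders of magnitude may differ. We show that they can be prescribed independently.

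The first section contains the proof of $(*)$. In the second we construct the spaces, and then describe the sequences of scales on which it suffices to test a bound $O(\varepsilon^{-q})$. In the concluding remarks we give, for each $q\ge2$, a submultiplicative function of growth $\varepsilon^{-q-o(1)}$ which does not occur, and we realize our examples as spaces of continuous functions.

Let us fix some notation. All spaces are real. The unit ball of $X$ is $B(X)$ and its dual is $X^*$. For positive functions on $(0,1]$, we write $\varphi\asymp\psi$ if $\varphi/\psi$ is bounded above and below by positive constants. On $\mathbb R^N$ we use the usual norms $\|\cdot\|_p$ and the standard basis $(e_i)$. The orthogonal projection onto a subspace $F$ is $P_F$, and $P_I$ is the one onto the coordinate subspace $\mathbb R^I$. The volume of a convex set is taken in its own dimension. Finally, $g_1,g_2,\dots$ are independent standard Gaussian variables.

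## 1 Fat Shattering dimension at three scales

In this section we prove $(*)$. We use the normalization of [7].

**Definition 1.1** *Points $x_1,\dots,x_n\in B(X)$ are $\varepsilon$–shattered if there is a level $\theta\in\mathbb R$ with the following property. For each $I\subset\{1,\dots,n\}$, some $x_I^*\in B(X^*)$ satisfies $x_I^*(x_i)\ge\theta+\varepsilon/2$ for $i\in I$ and $x_I^*(x_i)\le\theta-\varepsilon/2$ for $i\notin I$. The supremum of such $n$ is $V_X(\varepsilon)$. The co-dimension $V_X^{co}(\varepsilon)$ is obtained by exchanging the roles of $B(X)$ and $B(X^*)$.*

It is convenient to work with the inverse function. We say that $x_1,\dots,x_n$ *$\rho$–dominate* $\ell_1^n$ if $\|\sum a_ix_i\|\ge\rho\|a\|_1$ for every $a\in\mathbb R^n$. Let $\beta_n=\beta_n(X)$ be the supremum of the $\rho\ge0$ for which $B(X)$ contains such vectors. The sequence $(\beta_n)$ is nonincreasing. The next lemma collects known facts (see [8], [9]).

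**Lemma 1.2** *Let $X$ be a Banach space.*

1. *If $2\beta_n>\varepsilon$ then $V_X(\varepsilon)\ge n$. If $2\beta_n<\varepsilon$ then $V_X(\varepsilon)<n$.*
2. *$\beta_{km}\le\beta_k\beta_m$ for all $k,m$.*
3. *If $X$ is infinite dimensional, then $V_X(\varepsilon)\ge\varepsilon^{-2}$ for $0<\varepsilon\le1$.*

**Proof:** A set is $\varepsilon$–shattered exactly when it $\varepsilon/2$–dominates $\ell_1^n$. In one direction, apply $(x_I^*-x_{I^c}^*)/2$ to $\sum a_ix_i$, where $I=\{i\,|\,a_i\ge0\}$. In the other, extend the functionals $x_i\mapsto\pm\varepsilon/2$ by the Hahn–Banach theorem. This proves 1.

For 2, take $km$ vectors in $B(X)$ which $\rho$–dominate $\ell_1^{km}$, split them into $m$ blocks of length $k$, and let $\beta>\beta_k$. Each block has a linear combination of norm at most $\beta$ whose coefficients have $\ell_1$ norm one. After division by $\beta$, these $m$ combinations $\rho/\beta$–dominate $\ell_1^m$. Hence $\rho\le\beta\beta_m$.

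Finally, Dvoretzky's theorem (see [10]) gives $\beta_n\ge n^{-1/2}$ in infinite dimensions. By 1, $V_X(\varepsilon)\ge4\varepsilon^{-2}-1\ge\varepsilon^{-2}$. ■

**Theorem 1.3** *There are absolute constants $C$ and $A_0$ such that for every Banach space $X\ne\{0\}$,*

$$\beta_n\le C\sqrt{\frac{km}{n}}\;\beta_k\beta_m\qquad\text{whenever}\quad 6\max\{k,m\}\le n\le km, \tag{1.1}$$

*and $(*)$ holds for all $\varepsilon,\delta,\eta\in(0,1]$ with $\varepsilon\ge\delta\eta$.*

If $\sqrt n\beta_n$ is replaced by the type 2 constant computed with $n$ vectors, the analogue of (1.1) is immediate, because those constants are submultiplicative and nondecreasing. However, $\sqrt n\beta_n$ may be far from monotone. In $\ell_1^d\oplus_2\ell_2$ it equals $\sqrt d$ for $n=d$, and it is bounded by an absolute constant for $n=2d$ (argue as in the proof of Theorem 2.5 below).

The blocking argument takes one short vector from each block. We shall take many, with coefficient vectors which satisfy a lower Euclidean estimate in $\ell_1$. For this we need three known results. The first is due to Vershynin ([14], Theorem 1.1). The idea of using such cell counts to pass between volume and shattering comes from [14] and from Rudelson and Vershynin [12]. The second is due to Rogers and Shephard [11], and the third to Kashin [5].

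**Lemma 1.4**

1. *If $Q\subset\mathbb R^N$ is a convex body with $\operatorname{vol}(Q/6)\ge1$, then for some nonempty $I\subset\{1,\dots,N\}$ the set $P_IQ$ contains at least $\operatorname{vol}(Q/6)$ cells $u+[0,1]^I$ with $u\in\mathbb Z^I$.*
2. *If $D\subset\mathbb R^N$ is a symmetric convex body and $F$ is a subspace, then $\operatorname{vol}(P_FD)\operatorname{vol}(D\cap F^\perp)\le\binom N{\dim F}\operatorname{vol}(D)$.*
3. *There is an absolute constant $\kappa>0$ such that for every even $N$, $\mathbb R^N$ has a subspace of dimension $N/2$ on which $\|z\|_1\ge\kappa\sqrt N\|z\|_2$.*

**Lemma 1.5** *There is an absolute constant $C_1$ with the following property. Let $\beta>\beta_k(X)$, $N=6k$ and $x_1,\dots,x_N\in B(X)$. Then there are $a^1,\dots,a^k\in\mathbb R^N$ such that*

$$\Big\|\sum_{i=1}^Na_i^lx_i\Big\|\le C_1\beta\quad(1\le l\le k),\qquad\Big\|\sum_{l=1}^kc_la^l\Big\|_1\ge\|c\|_2\quad(c\in\mathbb R^k).$$

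**Proof:** Define a norm on $\mathbb R^N$ by

$$h(a)=\beta^{-1}\Big\|\sum a_ix_i\Big\|+\|a\|_1,$$

and let $D$ be its dual unit ball. Thus $D\supset[-1,1]^N$ and $h(a)=\sup_{y\in D}\langle a,y\rangle$.

We first find a set $J$, omitting fewer than $k$ coordinates, for which $D_0=D\cap\mathbb R^J$ satisfies

$$\operatorname{vol}(D_0)\le48^N. \tag{1.2}$$

If $\operatorname{vol}(D)<24^N$, take all the coordinates. Otherwise, apply the first part of Lemma 1.4 to $Q=D/4$. We obtain a set $I$ such that $\operatorname{vol}(P_ID)\ge24^{-N}\operatorname{vol}(D)$ and $P_ID$ contains a translate of $[-2,2]^I$. Being convex and symmetric, $P_ID$ contains $[-2,2]^I$ itself. Hence $h(a)\ge2\|a\|_1$ on $\mathbb R^I$, which means that $(x_i)_{i\in I}$ $\beta$–dominate $\ell_1^{|I|}$. Since $\beta>\beta_k$, we have $|I|<k$. The second part of Lemma 1.4 now gives (1.2) for $J=I^c$.

Next, take a maximal family of disjoint cubes $y+[-1,1]^J$ with $y\in D_0$. They lie in $2D_0$, so there are at most $\operatorname{vol}(D_0)$ of them. By maximality, the cubes $y+[-2,2]^J$ cover $D_0$. Therefore $D_0$ is covered by at most $48^{6k}$ Euclidean balls of radius $2\sqrt N$.

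Put $R=3\cdot48^6$. We claim that every subspace $F\subset\mathbb R^J$ of dimension at least $k$ contains a vector $z$ with

$$\|z\|_2=1,\qquad\sup_{y\in D_0}\langle z,y\rangle\le R\sqrt N. \tag{1.3}$$

Otherwise $P_FD_0$ would contain the Euclidean ball of radius $R\sqrt N$ in $F$. Projecting the covering and comparing volumes, we would get $(R/2)^{\dim F}\le48^{6k}$, which is false.

Let $G$ be the subspace of dimension $3k$ given by the third part of Lemma 1.4. Since $\dim(G\cap\mathbb R^J)>2k$, we may apply the claim $k$ times, each time in the orthogonal complement of the vectors already chosen. This yields orthonormal vectors $z^1,\dots,z^k\in G\cap\mathbb R^J$ which satisfy (1.3).

View $z^l$ as a functional on the subspace $\mathbb R^J$ of the normed space whose unit ball is $D$. By the Hahn–Banach theorem, there is $w^l\in\mathbb R^N$ with $P_Jw^l=z^l$ and $h(w^l)\le R\sqrt N$. Then $\|\sum_iw_i^lx_i\|\le R\sqrt N\beta$, and

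$$\Big\|\sum_lc_lw^l\Big\|_1\ge\Big\|\sum_lc_lz^l\Big\|_1\ge\kappa\sqrt N\|c\|_2 .$$

The vectors $a^l=w^l/(\kappa\sqrt N)$ are as required, with $C_1=R/\kappa$. ■

**Proof of Theorem 1.3:** To prove (1.1) we may assume that $m\le k$. Let $x_1,\dots,x_n\in B(X)$ $\rho$–dominate $\ell_1^n$, and fix $\beta>\beta_k$. Choose $s=\lfloor n/6k\rfloor\ge n/12k$ disjoint blocks of $6k$ of these vectors. In each block, Lemma 1.5 produces $k$ linear combinations of norm at most $C_1\beta$.

Put $r=\lceil m/s\rceil$. Then $r\le k$, and $r\le13km/n$ because $n\le km$. Select $m$ of the combinations, at most $r$ from each block, and call them $y_1,\dots,y_m$. Given $c\in\mathbb R^m$, let $c^{(j)}$ consist of the coordinates which belong to the $j$-th block. The blocks are disjoint, so

$$\Big\|\sum_{l=1}^mc_ly_l\Big\|\ge\rho\sum_{j=1}^s\|c^{(j)}\|_2\ge\frac\rho{\sqrt r}\|c\|_1 .$$

Hence $\beta_m\ge\rho/(C_1\beta\sqrt r)$, and (1.1) follows with $C=\sqrt{13}\,C_1$.

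We turn to $(*)$, with $A_0=\max\{12,4C^2\}$. Denote the maximum in $(*)$ by $M$. We may assume that it is finite. Put $k=2V_X(\delta)$ and $m=2V_X(\eta)$. Since $V_X\ge1$ on $(0,1]$, Lemma 1.2 gives $\beta_k\le\delta/2$ and $\beta_m\le\eta/2$. Let $n$ be the least integer larger than $A_0M$, and note that $n\ge6\max\{k,m\}$.

If $n\ge km$, then $\beta_n\le\beta_k\beta_m\le\varepsilon/4$. If $n<km$, then by (1.1) and the definition of $M$,

$$\beta_n\le C\cdot\frac{2\varepsilon}{\sqrt{A_0}\,\delta\eta}\cdot\frac{\delta\eta}4\le\frac\varepsilon4 .$$

In both cases $V_X(\varepsilon)\le n-1\le A_0M$. ■

**Corollary 1.6** *Let $0<\delta<1$ and $K\ge1$, and assume that $V_X(\delta)\le K\delta^{-2}$. Then for every integer $j\ge1$ and every $\delta^j\le\varepsilon\le\delta$,*

$$V_X(\varepsilon)\le A_0^{j-1}K^j\varepsilon^{-2}.$$

**Proof:** Put $W(\varepsilon)=\varepsilon^2V_X(\varepsilon)$. If $j\ge2$, $\eta=\delta^{j-1}$ and $\delta^j\le\varepsilon\le\eta$, then $(*)$ implies that

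$$W(\varepsilon)\le A_0\max\{W(\delta),\,W(\eta),\,W(\delta)W(\eta)\}.$$

The assertion follows by induction on $j$. ■

## 2 Banach spaces with prescribed dimension and co-dimension

We now show that there are no further restrictions.

**Definition 2.1** *Let $A\ge1$. A nonincreasing function $\varphi:(0,1]\to[1,\infty)$ is $A$–admissible if $\varphi(\varepsilon)\ge1/(A\varepsilon^2)$ for every $\varepsilon$, and*

$$\varphi(\varepsilon)\le A\max\Big\{\varphi(\delta),\ \varphi(\eta),\ \Big(\frac{\delta\eta}\varepsilon\Big)^2\varphi(\delta)\varphi(\eta)\Big\}\qquad\text{whenever }\varepsilon\ge\delta\eta. \tag{2.1}$$

*It is admissible if it is $A$–admissible for some $A$.*

Among nonincreasing functions with values in $[1,\infty)$, admissibility is preserved by $\asymp$. Also, (2.1) implies that

$$\varphi(\delta\eta)\le A\varphi(\delta)\varphi(\eta). \tag{2.2}$$

In particular, multiplying the argument of an admissible function by a constant changes its value by a bounded factor.

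**Theorem 2.2** *Let $\varphi,\psi:(0,1]\to[1,\infty)$ be nonincreasing.*

1. *There is an infinite dimensional Banach space $X$ with $V_X\asymp\varphi$ if and only if $\varphi$ is admissible.*
2. *There is an infinite dimensional Banach space $X$ with $V_X\asymp\varphi$ and $V^{co}_X\asymp\psi$ if and only if both $\varphi$ and $\psi$ are admissible.*

*In both cases $X$ may be chosen reflexive, with a 1–unconditional basis.*

Our spaces are $\ell_2$ sums of finite dimensional spaces whose unit balls are convex hulls of coordinate ellipsoids. Both devices are standard. Specially built symmetric norms were used for related questions by Talagrand [13], who separated type 2 from infratype 2. What is needed here is a family of ellipsoids which follows an arbitrary admissible function without a logarithmic loss.

Fix an $A$–admissible function $\varphi$, and put

$$b_n=\inf\big(\{\varepsilon\in(0,1]\,|\,\varphi(\varepsilon)<n\}\cup\{1\}\big),\qquad\tau_n=A\sqrt n\,b_n .$$

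The sequence $(b_n)$ is nonincreasing, $b_1=1$ and $b_n\ge(An)^{-1/2}$. Thus $\tau_1=A$ and $\tau_n\ge1$.

**Lemma 2.3** *If $\max\{k,m\}\le n\le km$, then $\tau_n\le\tau_k\tau_m$.*

**Proof:** We have to show that $b_n\le A\sqrt{km/n}\,b_kb_m$. If $b_k=1$, this follows from $b_n\le b_m$. If $n\le Ak$, it follows from $b_n\le b_k\le b_k\sqrt{Am}\,b_m$. By symmetry, we may therefore assume that $b_k,b_m<1$ and $n>A\max\{k,m\}$.

Take $\delta\in(b_k,1]$ and $\eta\in(b_m,1]$, so that $\varphi(\delta)<k$ and $\varphi(\eta)<m$. Put $\varepsilon=\sqrt{Akm/n}\,\delta\eta\ge\delta\eta$. If $\varepsilon\le1$, then (2.1) gives $\varphi(\varepsilon)<A\max\{k,m,n/A\}=n$, and so $b_n\le\varepsilon$. If $\varepsilon>1$, the same bound is trivial. Now let $\delta\to b_k$ and $\eta\to b_m$. ■

**Lemma 2.4** *For every $N$ there is a space $E_N=(\mathbb R^N,\|\cdot\|)$, whose unit ball is the convex hull of finitely many coordinate ellipsoids, such that*

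1. *The vectors $e_1/A,\dots,e_N/A$ belong to $B(E_N)$ and $b_N/\sqrt2$–dominate $\ell_1^N$.*
2. *For every $m\le N$ and $x_1,\dots,x_m\in E_N$,*
$$\mathbb E\Big\|\sum_{l=1}^mg_lx_l\Big\|^2\le\tau_m^2\sum_{l=1}^m\|x_l\|^2 .$$

**Proof:** For $j\in\mathbb N\cup\{\infty\}$, let

$$t(j)=\min\{\tau_n\,|\,\min(j,N)\le n\le N\}.$$

The function $t$ is nondecreasing, and $t(m)\le\tau_m$ for $m\le N$. Since $b_n\ge b_N$ for $n\le N$,

$$t(j)^2\ge A^2b_N^2\min(j,N). \tag{2.3}$$

Moreover, $t$ is submultiplicative. Indeed, suppose that the minima defining $t(j)$ and $t(j')$ are attained at $k$ and $k'$. Then $n=\min(kk',N)$ is at least $\min(jj',N)$, and $\max\{k,k'\}\le n\le kk'$. By Lemma 2.3,

$$t(jj')\le\tau_n\le t(j)t(j').$$

Let $\mathcal N$ be the set of all $\nu\in(\mathbb N\cup\{\infty\})^N$ with $\sum_i1/\nu_i\le1$. For $\nu\in\mathcal N$, put

$$|x|_\nu=\Big(\sum_{i=1}^Nt(\nu_i)^2x_i^2\Big)^{1/2}.$$

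There are only finitely many distinct norms of this form. Let $B(E_N)$ be the convex hull of their unit balls, so that $\|x\|\le|x|_\nu$ for every $\nu\in\mathcal N$.

Taking $\nu_i=1$ and all the other coordinates infinite, we see that $\|e_i\|\le t(1)\le A$. By (2.3), every $\nu\in\mathcal N$ satisfies

$$\sum_it(\nu_i)^{-2}\le\frac1{A^2b_N^2}\sum_i\Big(\frac1{\nu_i}+\frac1N\Big)\le\frac2{A^2b_N^2}.$$

By the Cauchy–Schwarz inequality, $\|x\|_1\le\sqrt2/(Ab_N)$ on each of the ellipsoids, and hence on $B(E_N)$. This proves 1.

To prove 2, write $x_l=\lambda_lu_l$ with $\lambda_l=\|x_l\|$ and $u_l\in B(E_N)$. The expression $\mathbb E\|\sum g_l\lambda_lu_l\|^2$ is convex in each $u_l$. Hence it suffices to bound it when $|u_l|_{\nu^l}\le1$ for some $\nu^1,\dots,\nu^m\in\mathcal N$. Define $\nu_i=m\min_l\nu_i^l$. Then

$$\sum_i\frac1{\nu_i}\le\frac1m\sum_l\sum_i\frac1{\nu_i^l}\le1,$$

so $\nu\in\mathcal N$. For all $i$ and $l$ we have $t(\nu_i)\le t(m)t(\nu_i^l)$, and thus $|u_l|_\nu\le t(m)\le\tau_m$. Since $|\cdot|_\nu$ is Euclidean,

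$$\mathbb E\Big\|\sum_lg_l\lambda_lu_l\Big\|^2\le\mathbb E\Big|\sum_lg_l\lambda_lu_l\Big|_\nu^2=\sum_l\lambda_l^2|u_l|_\nu^2\le\tau_m^2\sum_l\lambda_l^2 .$$

■

Set

$$X_\varphi=\Big(\bigoplus_{s\ge0}E_{2^s}\Big)_{\ell_2}.$$

This space is reflexive and has a 1–unconditional basis. In order to treat the co-dimension as well, we allow an additional summand of type 2.

**Theorem 2.5** *Let $\varphi$ be $A$–admissible and let $T\ge1$. Let $Y$ be a Banach space, possibly $\{0\}$, in which $\mathbb E\|\sum g_ly_l\|^2\le T^2\sum\|y_l\|^2$ for all finite sequences. Then $Z=X_\varphi\oplus_2Y$ satisfies, for every $0<\varepsilon\le1$,*

$$V_Z(\varepsilon)\ge\tfrac12\varphi(\varepsilon)\qquad\text{and}\qquad V_Z(9AT\varepsilon)\le8\varphi(\varepsilon).$$

*In particular, $V_Z\asymp\varphi$.*

**Proof:** Choose $N=2^s$ with $\varphi(\varepsilon)/2<N\le\varphi(\varepsilon)$. Then $b_N\ge\varepsilon$, so Lemma 2.4 gives $2\beta_N(Z)\ge\sqrt2\,\varepsilon$. Hence $V_Z(\varepsilon)\ge N$, which is the first inequality.

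For the second, we show that for every $m$,

$$\beta_{4m}(Z)\le4ATb_m. \tag{2.4}$$

Write $Z=Z_0\oplus_2Z_1$, where $Z_0$ is the sum of the spaces $E_{2^s}$ with $2^s<m$. Thus $\dim Z_0<2m$. Adding the estimates for the summands of $Z_1$, we see that any $z_1,\dots,z_m\in B(Z_1)$ satisfy

$$\mathbb E\Big\|\sum_{l=1}^mg_lz_l\Big\|\le T\tau_m\sqrt m=ATmb_m. \tag{2.5}$$

Let $x_1,\dots,x_{4m}\in B(Z)$ $\rho$–dominate $\ell_1^{4m}$, and let $z_l$ be the component of $x_l$ in $Z_1$. Since $\dim Z_0<2m$, there is a subspace $F\subset\mathbb R^{4m}$ of dimension $2m$ such that $\sum a_lx_l=\sum a_lz_l$ for all $a\in F$. Put $g=(g_1,\dots,g_{4m})$ and $a=P_Fg$. Then

$$\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_l\|P_Fe_l\|_2\ge\sqrt{2/\pi}\sum_l\|P_Fe_l\|_2^2=2m\sqrt{2/\pi}>m.$$

The vector $g-a$ is centered and independent of $a$. Using Jensen's inequality, and then (2.5) for four groups of $m$ vectors, we obtain

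$$\rho m\le\mathbb E\Big\|\sum_la_lz_l\Big\|\le\mathbb E\Big\|\sum_lg_lz_l\Big\|\le4ATmb_m .$$

This proves (2.4).

Now take $m=\lfloor\varphi(\varepsilon)\rfloor+1$. Then $b_m\le\varepsilon$, so $2\beta_{4m}(Z)<9AT\varepsilon$. Therefore $V_Z(9AT\varepsilon)<4m\le8\varphi(\varepsilon)$. The last assertion follows from (2.2). ■

**Proof of Theorem 2.2:** If $X$ is infinite dimensional and $V_X$ is finite, then $V_X$ is admissible by Lemma 1.2 and Theorem 1.3. Together with Theorem 2.5 for $Y=\{0\}$, this proves 1.

Since $B(X)$ is weak$^*$ dense in $B(X^{**})$, we have

$$V_{X^*}(2\varepsilon)\le V_X^{co}(\varepsilon)\le V_{X^*}(\varepsilon)$$

(compare the proof of Corollary 1.7 in [7]). Hence, if $V_X^{co}$ is finite, then $V_{X^*}$ is admissible, and $V_X^{co}\asymp V_{X^*}$ by (2.2). Thus the conditions in 2 are necessary.

For their sufficiency, we first check that $X_\varphi^*$ has type 2. The square of the norm of $E_N^*$ is $\max_\nu\sum_iy_i^2/t(\nu_i)^2$. It follows that the lattice $X_\varphi^*$ is 2–convex, that is,

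$$\Big\|\Big(\sum_l|y_l|^2\Big)^{1/2}\Big\|^2\le\sum_l\|y_l\|^2 .$$

Since $V_{X_\varphi}$ is finite, $X_\varphi$ has a nontrivial type ([7], Theorem 1.5), and therefore so does its dual. A 2–convex Banach lattice of nontrivial type has type 2 ([6], Section 1.f). Consequently $X_\varphi^*$, and likewise $X_\psi^*$, may serve as $Y$ in Theorem 2.5.

Put $X=X_\varphi\oplus_2X_\psi^*$. This space is reflexive, has a 1–unconditional basis, and $X^*=X_\varphi^*\oplus_2X_\psi$. Two applications of Theorem 2.5 give $V_X\asymp\varphi$ and $V_X^{co}=V_{X^*}\asymp\psi$. ■

**Example – Admissible functions:** Suppose that $L:(0,1]\to[1,\infty)$ is nonincreasing and $L(\delta\eta)\le L(\delta)L(\eta)$. Then $\varepsilon^{-2}L(\varepsilon)$ is 1–admissible. This covers $\varepsilon^{-q}(1+\log\frac1\varepsilon)^\alpha$ for all $q\ge2$ and $\alpha\ge0$.

It also covers $L(\varepsilon)=K^{\lceil\log\varepsilon/\log\delta\rceil}$ for $K\ge1$ and $0<\delta<1$. In this case Theorem 2.5 gives a space with

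$$V_X(9\delta)\le8K\delta^{-2},\qquad V_X(\varepsilon)\ge\tfrac12K^j\varepsilon^{-2}\quad\text{for }\varepsilon<\delta^{j-1}.$$

Thus Corollary 1.6 is sharp, up to absolute constant factors in $K$ and $\delta$.

More examples are obtained by noting that (2.1), with a fixed $A$, is preserved by pointwise suprema. It is also preserved by the truncation $\min\{\varphi,H\}$. Indeed, truncation either leaves the right hand side unchanged or leaves it at least $H$.

We apply these examples to the following question. Let $1\le u_1<u_2<\dots$ tend to infinity, and put $\varepsilon_j=e^{-u_j}$. We say that $(\varepsilon_j)$ *tests the exponent* $q$ if every infinite dimensional Banach space with $\sup_j\varepsilon_j^qV_X(\varepsilon_j)<\infty$ satisfies $\sup_{0<\varepsilon\le1}\varepsilon^qV_X(\varepsilon)<\infty$.

**Corollary 2.6**

1. *The sequence $(\varepsilon_j)$ tests the exponent 2 if and only if $\sup_ju_{j+1}/u_j<\infty$.*
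2. *It tests an exponent $q>2$ if and only if there is an $M$ such that every interval $[u,u+M]$, $u\ge0$, contains a nonempty sum of at most $M$ of the $u_j$, with repetitions allowed.*

*In particular, $\varepsilon_j=2^{-2^j}$ tests the exponent 2 and no larger one.*

**Proof:** If $u_{j+1}\le Mu_j$ for all $j$ and some integer $M$, apply Corollary 1.6 with $\delta=\varepsilon_j$ on each interval $[\varepsilon_{j+1},\varepsilon_j]\subset[\varepsilon_j^M,\varepsilon_j]$. This shows that the sequence tests the exponent 2. Conversely, let

$$\varphi(\varepsilon)=\max\Big\{\varepsilon^{-2},\ \sup_j\min\{\varepsilon^{-2-1/u_j},\,\varepsilon_{j+1}^{-2}\}\Big\}.$$

This function is at most $\varepsilon^{-3}$, and it is admissible by the example above. It satisfies $\varphi(\varepsilon_i)\le e\,\varepsilon_i^{-2}$ for all $i$. On the other hand, $\varepsilon^2\varphi(\varepsilon)\ge\exp(u_{j+1}/2u_j)$ at $\varepsilon=\sqrt{\varepsilon_{j+1}}$. By Theorem 2.2, a sequence with unbounded ratios does not test the exponent 2.

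Now let $q>2$. Assume the condition in 2, and suppose that $V_X(\varepsilon_j)\le K\varepsilon_j^{-q}$ for all $j$, where $K\ge1$. Given $u\ge0$, choose a sum $S\in[u,u+M]$ as in that condition. By (2.2),

$$V_X(e^{-u})\le V_X(e^{-S})\le(A_0K)^Me^{qM}e^{qu}.$$

For the converse, let $G(u)$ be the infimum of $(q-2)S+r$ over all sums $S\ge u$ of $r\ge1$ terms of $(u_j)$. The function $G$ is nonnegative, nondecreasing and subadditive. Hence $\varphi(e^{-u})=e^{2u+G(u)}$ is admissible, and $\varphi(\varepsilon_j)\le e\,\varepsilon_j^{-q}$. If the sequence tests $q$, then by Theorem 2.2 there is a constant $C'$ with $G(u)<(q-2)u+C'$ for all $u\ge0$. So for each $u$ there is a sum $S\ge u$ of $r$ terms with $(q-2)(S-u)+r<C'$. This is the required condition.

Finally, if $u_j=2^j\log2$, then the ratios are bounded. However, only $O(\log^MU)$ sums of at most $M$ terms lie in $[0,U]$, so the condition in 2 fails. ■

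## 3 Concluding Remarks

We first show that admissibility does not follow from submultiplicativity and the estimates of [7], whatever the type of the space.

Fix $q\ge2$ and put $\lambda_s=(4q)^{-s}$ for $s\ge1$. Choose positive integers $U_s$ such that $U_s$ divides $U_{s+1}$ and $\lambda_sU_s\to\infty$. Let

$$w_s(u)=\min_{j\in\mathbb Z}\max\{\lambda_s(u-jU_s),\ q(jU_s-u)\}.$$

Since $x\mapsto\max\{\lambda_sx,-qx\}$ is nonnegative and subadditive, so is $w_s$. Also, $w_s$ is bounded, vanishes on $U_s\mathbb Z$, and is at most $\lambda_su$ for $u\ge0$. The function $qu+w_s(u)$ is nondecreasing, being a minimum of nondecreasing functions.

Put $w=\sup_sw_s$ and $\varphi(e^{-u})=e^{qu+w(u)}$. Then $\varphi$ is nonincreasing, and

$$\varphi(\delta\eta)\le\varphi(\delta)\varphi(\eta),\qquad\varepsilon^{-q}\le\varphi(\varepsilon)\le\varepsilon^{-q-o(1)} .$$

To see that it is not admissible, let $h_s=\lambda_sU_s/2q$, $\delta=\eta=e^{-U_s}$ and $\varepsilon=e^{-2U_s+h_s}$. We have

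$$w(U_s)\le\lambda_{s+1}U_s=h_s/2,\qquad w_s(2U_s-h_s)=\min\{\lambda_s(U_s-h_s),\,qh_s\}=qh_s .$$

Hence $\varphi(\varepsilon)\ge e^{2qU_s}$, whereas each term of the maximum in (2.1) is at most $e^{2qU_s-h_s}$. Since $h_s\to\infty$, no constant $A$ will do. By Theorem 2.2, $\varphi$ is not equivalent to the fat shattering function of any Banach space.

Our second remark concerns function spaces. Let $W$ be a Banach space of functions whose evaluation functionals have norm at most one. The method of [7] bounds the fat shattering dimension of $B(W)$ by $V_{W^*}$. Every admissible $\varphi$ is, up to constants, both this bound and the true dimension for some space of continuous functions on $[0,1]$.

Indeed, as in the last example of [7], let $(f_i)$ be tent functions of height one with disjoint supports. Enumerate the standard basis of $X_\varphi$ as $(e_i)$, and identify $y\in W=X_\varphi^*$ with the function $A^{-1}\sum_iy(e_i)f_i$. This function is continuous because $y(e_i)\to0$. Evaluation at the peak of $f_i$ is $e_i/A\in B(X_\varphi)$, and every other evaluation is one of these multiplied by a number in $[0,1]$. These are the vectors which gave the lower bound in Theorem 2.5. Hence the fat shattering dimension of $B(W)$ on $[0,1]$ lies between $\varphi/2$ and $V_{W^*}\asymp\varphi$.

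Finally, the constants implicit in Theorem 2.2 depend on the prescribed functions. For the dimension alone, Theorem 2.5 gives constants which depend only on $A$, at the price of a change of scale. We have not described $V_X$ up to a factor $1+o(1)$. Nor have we described the sequences $(\beta_n(X))$ up to constant factors. That is a finer question, because $\beta_n$ may drop sharply between $n$ and $2n$.

## References

[1] Y. Ashlagi, R. Livni, S. Moran, T. Waknine: Margin in abstract spaces, arXiv:2603.07221, 2026

[2] D.P. Giesy: On a convexity condition in normed linear spaces, Trans. Amer. Math. Soc. 125 (1966), 114–146

[3] L. Gurvits: A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces, Theoret. Comput. Sci. 261 (2001), 81–90

[4] R.C. James: Uniformly non-square Banach spaces, Ann. of Math. 80 (1964), 542–550

[5] B.S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351

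[6] J. Lindenstrauss, L. Tzafriri: *Classical Banach Spaces II*, Springer 1979

[7] S. Mendelson: Learnability in Hilbert spaces with reproducing kernels, J. Complexity 18 (2002), 152–170

[8] S. Mendelson, G. Schechtman: The shattering dimension of sets of linear functionals, Ann. Probab. 32 (2004), 1746–1770

[9] G. Pisier: Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$, C. R. Acad. Sci. Paris 277 (1973), 991–994

[10] G. Pisier: *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press 1989

[11] C.A. Rogers, G.C. Shephard: Convex bodies associated with a given convex body, J. London Math. Soc. 33 (1958), 270–281

[12] M. Rudelson, R. Vershynin: Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164 (2006), 603–648

[13] M. Talagrand: Type and infratype in symmetric sequence spaces, Israel J. Math. 143 (2004), 157–180

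[14] R. Vershynin: Integer cells in convex sets, Adv. Math. 197 (2005), 248–273; arXiv:math/0403278
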